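# The Computational Limit of Neural Contextual Bandits against Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural contextual bandits can be protected against corrupted rewards, but for general arms the known efficient methods pay in one of two ways. They either multiply the total corruption by a power of the (effective) dimension, or replace it by the larger root-mean-square corruption. We show that this choice is forced by computation. Let $C_p$ be the horizon $T$ times the $p$-th power mean of the largest corruption in each round. With $K$ arms, corruption adds only $2C_1$ to the regret if computation is unlimited, and $\sqrt K\,C_2$ in polynomial time. We prove that $p=2$ is the exact threshold for a dimension-free guarantee in polynomial time, under standard hypotheses on learning parity with noise (LPN) or learning with errors (LWE). For any $p<2$, a polynomial-time learner with regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}+\mathrm{polylog}(T)\,C_p$ would solve both problems in $N$ unknowns in time $2^{\widetilde O(N^{2/3})}$. Under a stronger LPN hypothesis, the coefficient of $C_p$ must be polynomial in $T$. These results hold with two i.i.d. arms, for affine rewards and for the neural tangent kernel of every depth. The same construction gives an unconditional superpolynomial lower bound on the size of robust linearized networks.

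## 1 Introduction

In a contextual bandit, the learner repeatedly chooses one of several arms and observes its reward. Neural bandit algorithms estimate the reward with a wide network, and are analyzed through the Neural Tangent Kernel (NTK) and its effective dimension $\widetilde d$ [27]. When the rewards come from users, some of them may be manipulated, and the regret should degrade as little as possible.

Qi, Ban, Banerjee and He [25] study this problem for neural bandits. They use arm-specific weighted gradient descent to lower the coefficient of the total corruption from $\widetilde d^{3/2}$ to $\widetilde d$, up to a data-dependent factor, and they leave lower bounds open. The coefficient matters because $\widetilde d$ can grow polynomially in $T$ for the NTK. It is therefore natural to ask whether better training can remove the dimension from the corruption term altogether.

The answer depends on how corruption is counted. If the adversary pays only for the chosen arm, a dimension factor is statistically necessary [8]. Now consider the other budget discussed in [25], in which the adversary pays for its largest corruption in each round. With few arms, this budget has no statistical obstruction, since exponential weights attains coefficient $2$. However, the known efficient dimension-free guarantee [15, 17] is in terms of the root-mean-square corruption. If a fraction $\eta$ of the rounds is fully corrupted, the two guarantees are of order $\eta T$ and $\sqrt\eta\,T$.

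We prove that the root mean square cannot be replaced by any lower power mean. Our contributions are as follows.

- **Hard instances.** We turn noisy linear equations over a finite field into a two-armed bandit by multiplying each equation by a random invertible matrix. The resulting reward function is close to an affine one in $L_p$ for every $p<2$.
- **A sharp threshold.** Under standard hardness hypotheses, an efficient learner with a polylogarithmic coefficient on $C_p$ exists if and only if $p\ge2$ (Theorem 5.2 and Corollary 5.4). This covers every polynomial-time method, whatever its architecture, weights or exploration rule.
- **An unconditional bound.** For $p<2$, a linear estimator that is stable under $L_p$ corruption and reproduces linear functions in dimension $d$ can require rank $d^{\Omega(\log d)}$ (Theorem 5.8).

## 2 Related Works

**Contextual Bandits with Adversarial Corruptions.** When only the chosen arm is charged, the optimal coefficient for linear rewards is $d$ [8, 18]. Kernelized and neural bounds appear in [7, 25]. When the largest corruption is charged, the optimal coefficient for a fixed arm set is $\sqrt d$ [23], and the lower bound uses a very large arm set [22]. These lower bounds are statistical. Regression-based algorithms tolerate root-mean-square error with a coefficient depending only on $K$ [15, 17]. In the related setting of uniform misspecification, Amortila et al. [2] avoid error amplification with a non-convex procedure and ask about the computational cost of doing so.

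**Computational Barriers to Robustness.** Statistical-query and low-degree lower bounds are known for robust regression with Gaussian covariates [12, 13]. They apply to restricted classes of algorithms, whereas we give a reduction. Proving hardness by approximating a hard function with a simple one is a familiar method in agnostic learning [9, 10, 21], where simplicity is polynomial degree on the Boolean cube. Our construction grades Fourier characters by matrix rank, and this is what reaches every $p<2$. Linear transformations of noisy equations are also used in [4], whose hardness hypotheses we adopt. The character sum in Lemma A.1 is classical [11].

## 3 Problem Definition

In round $t\in[T]$, an adversary who knows the past chooses $K$ unit vectors $x_{1,t},\dots,x_{K,t}\in\mathbb R^d$ and corruptions $c_{1,t},\dots,c_{K,t}$. The learner sees the arms, chooses $i_t$, and receives

$$r_t=h(x_t)+c_t+\epsilon_t\in[0,1],\qquad x_t=x_{i_t,t},\quad c_t=c_{i_t,t}. \tag{1}$$

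The noise $\epsilon_t$ has mean zero given everything up to and including $i_t$. All clean and corrupted means lie in $[0,1]$.

**Reward Function.** The function $h$ has norm at most $S$ in the reproducing kernel Hilbert space of a continuous, efficiently computable kernel $\kappa$ with $\kappa(x,x)\le1$. We assume that

$$\kappa(x,x')-b\,(1+\langle x,x'\rangle)\ \text{ is positive semidefinite} \tag{2}$$

for a constant $b>0$ independent of $d$. The affine kernel $(1+\langle x,x'\rangle)/2$ satisfies (2). So does the normalized ReLU NTK of any fixed depth: by its recursion (see [5]), it is a power series in $\langle x,x'\rangle$ with nonnegative coefficients, the first two of which are positive. By (2), the function $\frac12+\langle\theta,x\rangle$ has norm at most $b^{-1/2}$ whenever $\|\theta\|_2\le\frac12$.

**Learning Objective.** The regret is measured in clean rewards:

$$R(T)=\sum_{t=1}^T\Big(\max_{i\in[K]}h(x_{i,t})-h(x_t)\Big).$$

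**Corruption Level.** For $p\ge1$, let

$$C_p=T\Big(\frac1T\sum_{t=1}^T\max_{i\in[K]}|c_{i,t}|^p\Big)^{1/p}. \tag{3}$$

This quantity is nondecreasing in $p$. In the notation of [25], $C_1=C'$ and $C=\sum_t|c_t|\le C_1$.

**Definition 3.1** (Efficient learner). Fix $K=2$ and $S\ge b^{-1/2}$. A learner is *efficient with coefficient $G$ for $C_p$* if the following holds for some constant $a\ge1$. Given $T$, a dimension $d\le T$ and a budget $\bar C$, it runs in time $T^{O(1)}$ and satisfies

$$\mathbb E\,R(T)\le a\,d^a\,T^{1-1/a}+G(T)\,\bar C \tag{4}$$

in every environment where $C_p\le\bar C$ almost surely.

Since $d\le T$ and $\widetilde d=O(T)$, a coefficient that is polylogarithmic in $d$ or $\widetilde d$ is also polylogarithmic in $T$.

## 4 Proposed Construction: Scrambled Noisy Equations

Table 1 places our lower bound among the known guarantees.

**Table 1:** Corruption-dependent regret terms. The first three rows omit logarithmic factors, and $\beta$ is the data-dependent term of [25].

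| Result | Rewards | Corruption term | Polynomial time |
|---|---|---|---|
| CW-OFUL [18] | Linear | $d\,C$ | Yes |
| Phased elimination [23] | Linear, fixed arms | $\sqrt d\,C_1$ | Yes |
| R-NeuralUCB [25] | NTK | $\beta^{-1}\widetilde d\,C$ | In the network size |
| Exponential weights (Prop. 5.1a) | NTK | $2C_1$ | No |
| SquareCB [15, 17] (Prop. 5.1b) | NTK | $\sqrt K\,C_2$ | Yes |
| **Lower bound under (H2), any $p<2$** | Affine or NTK | $T^{\Omega(1)}C_p$ | All such learners |

**Noisy Linear Equations.** Let $q$ be prime and $\psi(z)=e^{2\pi\mathrm iz/q}$. An algorithm receives independent samples $(u,y)$, with $u$ uniform in $\mathbb F_q^N$.

- In the *planted* case, $y=\langle u,s\rangle+e$ for a fixed unknown $s$. The noise $e$ is independent of $u$ and has known bias $\gamma=\mathbb E\cos(2\pi e/q)>0$.
- In the *null* case, $y$ is uniform and independent of $u$.

To solve the problem is to distinguish the two cases with error at most $1/3$. LPN is the case $q=2$, and LWE [26] is the case of discretized Gaussian noise.

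**Two Functions of a Random Matrix.** Fix integers $m\ge n>D\ge1$. For $U\in\mathbb F_q^{n\times n}$, let $j(U)=\dim\ker U$. Put $Z_j=\prod_{i=1}^j(q^i-1)$, with $Z_0=1$. Let $P$ be the polynomial of degree at most $D$ with $P(q^i)=(-1)^iZ_i$ for $0\le i\le D$. Define

$$g(U)=(-1)^{j(U)}Z_{j(U)},\qquad f(U)=P\big(q^{j(U)}\big). \tag{5}$$

The function $g$ will describe the corrupted rewards, and $f$ the clean ones.

**Arm Contexts.** For $X\in\mathbb F_q^{m\times n}$, define a unit vector in dimension $d=q^{D(n+m)}$ by

$$\phi(X)_{V,Y}=q^{-Dn/2}\,\mathbb 1\{XV=Y\},\qquad V\in\mathbb F_q^{n\times D},\quad Y\in\mathbb F_q^{m\times D}. \tag{6}$$

**Parameters.** Given $p\in[1,2)$ and integers $k\ge2$, $D$ and $A$, set

$$\alpha=\frac{2-p}{4p},\quad n=kD,\quad m=k^2D,\quad Q=q^{n^2},\quad \Delta=Q^{-2},\quad T=Q^A. \tag{7}$$

---

**Algorithm 1** Solving noisy equations with a robust learner

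1. **Input:** samples in $N\le mn$ unknowns, with bias $\gamma\ge1/Q$.
2. Draw $s'\in\mathbb F_q^{m\times n}$ uniformly. Start the learner with $\bar C=2\cdot10^{-4}q^{-\alpha D^2}\Delta T$.
3. In each round, create each of the two arms from a fresh sample $(u,y)$:
   - Pad $u$ with uniform entries to an $m\times n$ matrix, and add $\langle u,s'\rangle$ to $y$.
   - Draw $M$ uniformly from $\mathrm{GL}_n(\mathbb F_q)$, and offer the arm $\phi(uM^{-1})$.
   - If the arm is chosen, return a Bernoulli reward with mean $\frac12+(-1)^n\frac{\Delta Z_n}{2\gamma}\cos(2\pi y/q)$.
4. **Output** "planted" if $\sum_t(r_t-\frac12)\ge\Delta T/40$, and "null" otherwise.

---

The Bernoulli mean lies in $[0,1]$ because $Z_n\le Q$.

To see why this works, let $\Theta$ be the shifted secret, and let $X=uM^{-1}$ and $U=\Theta^\top X$. Averaging over the hidden matrix $M$ gives the mean reward $\frac12+\frac\Delta2g(U)$. The approximation $f(U)$ is a linear function of the arm, and it equals $g(U)$ unless $j(U)>D$.

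A kernel of dimension $j$ has probability about $q^{-j^2}$, and there $|g|$ is about $q^{j^2/2}$. Its contribution to the $L_p$ norm is thus about $q^{-(1/p-1/2)j^2}$, which decays exactly when $p<2$. A learner that is robust to $C_p$ must therefore earn noticeably more than $T/2$ in the planted case. In the null case no learner can.

## 5 Theoretical Analysis

We first record the two upper bounds that frame our result. Part (a) combines known techniques [3, 20, 24], and related margin bounds appear in [16]. Part (b) is the guarantee of [15, 17], specialized to kernels. Appendix D proves both.

**Proposition 5.1.** *Let $\mathbf H$ be the kernel matrix of all $TK$ offered arms, and let $\Gamma=\log\det(\mathbf I+\mathbf H/\lambda)=\widetilde d\log(1+TK/\lambda)$ for some $\lambda>0$.*

*(a) Given $B\ge\mathbb E\,\Gamma+\lambda S^2$, a learner with unlimited computation and no knowledge of the corruption level achieves*

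$$\mathbb E\,R(T)\le4\sqrt{KTB}+2\,\mathbb E\,C_1 .$$

*In particular, $6\sqrt S\,(KT)^{3/4}+2\,\mathbb E\,C_1$ is always achievable.*

*(b) Given $\bar C\ge C_2$, a polynomial-time learner achieves*

$$\mathbb E\,R(T)\le\sqrt{2KS}\,T^{3/4}+\sqrt K\,\bar C .$$

### 5.1 Lower Bound for Efficient Learners

**Theorem 5.2.** *Fix $p\in[1,2)$ and an efficient learner with coefficient $G$ for $C_p$. There are integers $A$ and $D_0$ with the following property. Let $q$ be prime, $k\ge2$ and $D\ge D_0$, and define the parameters by (7). If*

$$G(T)\le q^{\alpha D^2},$$

*then Algorithm 1 solves noisy linear equations over $\mathbb F_q$ with $N\le k^3D^2$ unknowns and bias $\gamma\ge1/Q$ in time $Q^{O(1)}$. The constants $A$, $D_0$ and the exponent of the running time depend only on $p$ and the learner.*

The proof is in Appendix B. Exhaustive search over $k^3D^2$ unknowns takes time $Q^k$, and $k$ can be arbitrarily large. We compare this with two hypotheses.

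**Assumption 5.3** (Hardness of noisy equations).

- **(H1)** Either LPN with some constant bias requires time $2^{\Omega(N/\log N)}$, or LWE with some constant bias and prime modulus $q=\mathrm{poly}(N)$ requires time $2^{\Omega(N)}$.
- **(H2)** For every constant $A'$ there are arbitrarily small $\delta>0$ for which LPN with bias $2^{-\delta N}$ cannot be solved in time $2^{A'\delta N}$.

Hypothesis (H1) says that the best known running time is optimal for at least one of the two problems [4, 6]. Hypothesis (H2) is less standard. It is consistent with the algorithm of [6], which needs time about $2^{N/\log(1/\delta)}$ at that bias.

**Corollary 5.4.** *Let $p\in[1,2)$, and consider any efficient learner with coefficient $G$ for $C_p$.*

1. *If $G(T)=\mathrm{polylog}(T)$, then LPN and LWE with constant bias and prime $q\le\mathrm{poly}(N)$ can be solved in time $2^{\widetilde O(N^{2/3})}$.*
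2. *Under (H1), there is $c>0$ such that $G(T)\ge T^{c/(\log\log T)^2}$ for infinitely many $T$.*
3. *Under (H2), there is $c>0$ such that $G(T)\ge T^c$ for infinitely many $T$.*

*Consequently, under either hypothesis and for $p\ge1$, an efficient learner with a polylogarithmic coefficient for $C_p$ exists if and only if $p\ge2$.*

**Remark 5.5** (Scope). The hard instance has two i.i.d. arms, binary rewards, an affine reward function and a known budget. Apart from a cutoff that enforces the budget, the corruption is a fixed function of the arm. It can therefore also be read as model misspecification. Since $C\le C_1$, the corollary applies to guarantees stated in terms of $C$ as well.

**Remark 5.6** (Tightness). The constant $c$ in item 3 has to depend on the learner. Indeed, $|c_{i,t}|\le1$ gives, for every $\varepsilon>0$,

$$C_2\le T^{1-p/2}C_p^{p/2}\le T^{1-\varepsilon p/(2-p)}+T^\varepsilon C_p .$$

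So Proposition 5.1(b) attains coefficient $T^\varepsilon$ at the price of a larger clean term.

The $C_2$ guarantee is also nearly exact on our instance. For $q=2$, Lemma A.3 gives $\mathbb E\,C_2\le2^{O(\sqrt{\log T})}\Delta T$. Meanwhile, Appendix B shows that expected regret at most $3\cdot10^{-4}\Delta T$ already solves LPN.

**Remark 5.7** (Role of the noise). Regression with the $L_p$ loss is convex, but this does not contradict the theorem. For binary rewards and $p\ne2$, its population minimizer is in general not the mean reward.

### 5.2 An Unconditional Bound on Model Size

With unlimited data, weighted least squares on a linearized network maps the corrupted reward function to its estimate by a linear operator. The rank of this operator is at most the number of parameters. For $p=2$, the orthogonal projection of rank at most $d$ reproduces linear rewards and does not amplify corruption. For $p<2$, no polynomial rank suffices.

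**Theorem 5.8.** *For every $p\in[1,2)$ and $G\ge1$ there is $c>0$ such that, for infinitely many $d$, some distribution $\nu$ on unit vectors in $\mathbb R^d$ has the following property. Every linear operator $\mathcal A:L_p(\nu)\to L_1(\nu)$ of norm at most $G$ that fixes all linear functions has rank at least $d^{\,c\log d}$.*

The proof is in Appendix C. In the language of Banach spaces, the uniformity function for the uniform approximation property of $L_p$ is superpolynomial. For $p=1$ an exponential bound is known [14], and for $p\ne2$ linear growth is known to fail [19]. We are not aware of an earlier superpolynomial bound for $1<p<2$.

## 6 Conclusion and Future Direction

When corruption is charged by its largest value in each round and there are few arms, the dimension factor in the corruption term is statistically removable. Under standard hardness hypotheses, an efficient learner can remove it from $C_p$ exactly when $p\ge2$. The polynomial exponent that we obtain for $p<2$ is small. In particular, we do not prove that $\sqrt{TC_1}$ is the best efficient guarantee that depends on $T$ and $C_1$ alone. That question, and its analogue for uniform misspecification, remain open.

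## A Lemmas for the Construction

Throughout this section, norms and probabilities refer to a uniform $U\in\mathbb F_q^{n\times n}$. We use the bounds $\prod_{i\ge1}(1-q^{-i})>\frac14$ and $\prod_{i\ge1}(1+q^{-i})<3$.

**Lemma A.1.** *For $M$ uniform in $\mathrm{GL}_n(\mathbb F_q)$ and every $U$,*

$$\mathbb E_M\,\psi(\operatorname{tr}(UM))=(-1)^n\,g(U)/Z_n .$$

*In particular, $\mathbb E_U\,g(U)=0$.*

**Proof.** The left side is unchanged when $U$ is multiplied by invertible matrices on either side. So we may take $U=\operatorname{diag}(\mathbf I_r,0)$ with $r=n-j(U)$, and we call the average $F(n,r)$. Clearly $F(n,0)=1$.

For $r\ge1$, condition on the last $n-1$ columns of $M$. They span a uniformly random hyperplane $H$, and the first column is uniform outside $H$. Since $\psi(v_1)$ sums to zero over all $v\in\mathbb F_q^n$,

$$\mathbb E[\psi(M_{11})\mid\text{last columns}]=-\frac{\sum_{v\in H}\psi(v_1)}{q^n-q^{n-1}}=-\frac{\mathbb 1\{H=\{v:v_1=0\}\}}{q-1}.$$

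This hyperplane has probability $(q-1)/(q^n-1)$. Given that it occurs, the lower right block of $M$ is uniform in $\mathrm{GL}_{n-1}(\mathbb F_q)$. Hence $F(n,r)=-F(n-1,r-1)/(q^n-1)$, and so $F(n,r)=(-1)^rZ_{n-r}/Z_n$.

The last claim follows by averaging over $U$, because $M\ne0$. $\square$

**Lemma A.2.** *We have $\Pr(j(U)=0)\ge\frac14$, and $\Pr(j(U)=j)\le4q^{-j^2}$ for every $j$.*

**Proof.** The first probability is $\prod_{i=1}^n(1-q^{-i})$. For the second, there are at most $4q^{j(n-j)}$ subspaces of dimension $j$, and each lies in $\ker U$ with probability $q^{-jn}$. $\square$

**Lemma A.3.** *The absolute values of the coefficients of $P$ sum to at most $96q^D$. For $1\le p\le2$,*

$$\|g-f\|_p\le68\sum_{j=D+1}^nq^{\,j/2-(1/p-1/2)j^2}. \tag{A.1}$$

*For $p<2$ there is $D_0\ge4$, depending only on $p$, such that $\|g-f\|_p\le10^{-5}q^{-\alpha D^2}$ whenever $D\ge D_0$.*

**Proof.** Lagrange interpolation gives

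$$P(z)=\sum_{i=0}^Dw_i\prod_{l\ne i}(z-q^l),\qquad w_i=\frac{(-1)^iZ_i}{\prod_{l\ne i}(q^i-q^l)},$$

where $l$ ranges over $\{0,\dots,D\}$. We have $Z_i\le q^{i(i+1)/2}$, and

$$\prod_{l<i}(q^i-q^l)\ge\tfrac14q^{i^2},\qquad \prod_{l>i}(q^l-q^i)\ge\tfrac14q^{D(D+1)/2-i(i+1)/2}.$$

Thus $|w_i|\le16q^{\,i-D(D+1)/2}$, and $\sum_i|w_i|\le32q^{-D(D-1)/2}$. The absolute coefficients of each product $\prod_{l\ne i}(z-q^l)$ sum to at most $\prod_{l=1}^D(1+q^l)\le3q^{D(D+1)/2}$. This proves the first claim.

For $j>D$,

$$|P(q^j)|\le32q^{\,jD-D(D-1)/2}=32q^{\,j(j+1)/2-(j-D)(j-D+1)/2}\le16q^{\,j(j+1)/2}.$$

So $|g-f|\le17q^{j(j+1)/2}$ when $j(U)=j>D$, and $g=f$ when $j(U)\le D$. The triangle inequality and Lemma A.2 give (A.1).

Finally, $1/p-1/2=2\alpha$. If $D\ge1/(2\alpha)$, then (A.1) is at most $68q^{-\alpha D^2}\sum_{j>D}2^{\,j/2-\alpha j^2}$. The last sum tends to zero as $D\to\infty$. $\square$

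**Lemma A.4.** *For each $\Theta\in\mathbb F_q^{m\times n}$ there is $v\in\mathbb R^d$ with $f(\Theta^\top X)=\langle v,\phi(X)\rangle$ for all $X$. With the parameters (7) and $D\ge4$, it satisfies $\|v\|_2\le Q^2$.*

**Proof.** Write $P(z)=\sum_{i=0}^DP_iz^i$. Let $\mathcal V_i$ be the set of $n\times D$ matrices whose last $D-i$ columns vanish. Then $q^{\,i\,j(U)}$ is the number of $V\in\mathcal V_i$ with $UV=0$. Hence we may take

$$v_{V,Y}=q^{Dn/2}\,\mathbb 1\{\Theta^\top Y=0\}\sum_{i:\,V\in\mathcal V_i}P_i .$$

Under (7), $Dm=n^2$ and $Dn\le n^2/2$. Lemma A.3 therefore gives

$$\|v\|_2\le96q^{D}q^{Dn/2}\sqrt d=96q^{D+Dn+Dm/2}\le96q^DQ\le Q^2.\qquad\square$$

## B Proof of the Computational Lower Bound

### B.1 Proof of Theorem 5.2

Take $D_0$ from Lemma A.3, and put $\delta=10^{-5}q^{-\alpha D^2}$. Then $\bar C=20\,\delta\Delta T$. Note that $d\le Q^2$. Choose $A\ge2$ so large that, for every $Q\ge2$,

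$$a\,Q^{2a}\,T^{-1/a}\le10^{-4}\Delta,\qquad \Delta^2T\ge10^6. \tag{B.1}$$

Algorithm 1 then runs in time $T^{O(1)}=Q^{O(1)}$. The arms are passed as $0/1$ vectors with a known normalization. Other real parameters are rounded to $T$ bits, which does not affect the estimates below.

**The null case.** Each $y$ is uniform and independent of its arm, and $\cos(2\pi y/q)$ has mean zero. So every reward is a fair coin given the past and the chosen arm. By Chebyshev's inequality, the algorithm errs with probability at most $400/(\Delta^2T)<1/3$.

**The planted environment.** After padding and shifting, $y=\operatorname{tr}(\Theta^\top u)+e$ for a uniform $\Theta\in\mathbb F_q^{m\times n}$. This matrix has rank $n$ except with probability at most $q^{n-m}<0.01$. Fix such a $\Theta$.

The matrix $X=uM^{-1}$ is uniform and independent of $(M,e)$. Hence $U=\Theta^\top X$ is uniform, and $y=\operatorname{tr}(UM)+e$. By Lemma A.1,

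$$\mathbb E[\cos(2\pi y/q)\mid X]=\gamma\,(-1)^ng(U)/Z_n .$$

The arm $x=\phi(X)$, which determines $X$, thus has mean reward $\frac12+\frac\Delta2g(U)$. Write this mean as $h(x)+c(x)$, where

$$h(x)=\tfrac12+\tfrac\Delta2\langle v,x\rangle=\tfrac12+\tfrac\Delta2f(U),\qquad c(x)=\tfrac\Delta2(g-f)(U).$$

Lemma A.4 gives $\|\Delta v/2\|_2\le\frac12$. So $h$ takes values in $[0,1]$, and its norm is at most $S$ by (2).

**The corruption level.** In every round,

$$\mathbb E\max_i|c_{i,t}|^p\le2(\Delta\delta/2)^p\le(\Delta\delta)^p .$$

Jensen's inequality gives $\mathbb E\,C_p\le\delta\Delta T$, and Markov's inequality gives $\Pr(C_p>\bar C)\le0.05$.

Consider the environment that stops corrupting from the first round that would take $C_p$ above $\bar C$. It can be coupled to agree with the simulated one with probability at least $0.95$. We analyze this environment, in which (4) applies.

**The collected reward.** By (4), (B.1) and the assumption on $G$,

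$$\mathbb E\,R(T)\le10^{-4}\Delta T+q^{\alpha D^2}\bar C=3\cdot10^{-4}\Delta T.$$

Since $R(T)\ge0$, we have $R(T)\le0.006\,\Delta T$ with probability at least $0.95$.

Let $U'$ be an independent copy of $U$. Since $g$ has mean zero, Jensen's inequality and Lemma A.2 give

$$\mathbb E\max\{g(U),g(U')\}=\tfrac12\mathbb E|g(U)-g(U')|\ge\tfrac12\mathbb E|g(U)|\ge\tfrac18 .$$

Therefore $\mathbb E\max_ih(x_{i,t})-\frac12\ge\frac\Delta2\big(\frac18-2\delta\big)\ge0.05\,\Delta$. Now decompose

$$\sum_t\big(r_t-\tfrac12\big)=\sum_t\Big(\max_ih(x_{i,t})-\tfrac12\Big)-R(T)+\sum_tc_t+\sum_t\epsilon_t .$$

The first and last sums each have variance at most $T/4$. By (B.1), each is within $0.005\,\Delta T$ of its mean except with probability $0.01$. Also, $|\sum_tc_t|\le C_p\le\bar C\le0.0002\,\Delta T$. With probability at least $0.93$, the total is therefore at least

$$(0.05-0.005-0.006-0.0002-0.005)\,\Delta T>\Delta T/40 .$$

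Adding the coupling and rank failures, the error in the planted case is at most $0.13$. $\square$

### B.2 Proof of Corollary 5.4

In each item, $N$ is large and we choose $k$ and $D$ with $k^3D^2\ge N$. Recall that $\log T=Ak^2D^2\log q$.

**Item 1.** Take $D=\lceil\log N\rceil$ and $k=\lceil(N/D^2)^{1/3}\rceil$. Then $\log Q=\widetilde O(N^{2/3})$, and $G(T)=N^{O(1)}\le q^{\alpha D^2}$. Theorem 5.2 applies.

**Item 2.** If the claim fails, then $\log G(T)=o\big(\log T/(\log\log T)^2\big)$. Fix any constant $B$, and take $k=\lceil B\log N\rceil$ and $D=\lceil\sqrt{N/k^3}\rceil$. Then $\log\log T\sim\log N$, so $\log G(T)=o(D^2\log q)$.

Theorem 5.2 gives running time $q^{O(N/(B\log N))}$, with an implied constant independent of $B$. For large $B$, this contradicts both alternatives in (H1).

**Item 3.** If the claim fails, then $G(T)\le T^{o(1)}$. Given any $\delta\in(0,\frac12]$, take $q=2$, $k=\lfloor1/\delta\rfloor$ and $D=\lceil\sqrt{N/k^3}\rceil$. Then $2^{\delta N}\le Q\le2^{3\delta N}$, and $\log G(T)=o(D^2)$.

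Theorem 5.2 solves LPN with bias $2^{-\delta N}$ in time $2^{O(\delta N)}$, with an implied constant independent of $\delta$. This contradicts (H2).

For $p\ge2$, Proposition 5.1(b) gives coefficient $\sqrt2$, because $C_2\le C_p$. This proves the final statement. $\square$

## C Proof of Theorem 5.8

Take $q=2$. By Lemma A.3, we can fix $D$ such that $\|g-f\|_p\le1/(8G)$ for all $n>D$. Let $m=4n$, so that $d=2^{5Dn}$. Let $\nu$ be the law of $\phi(X)$ for uniform $X$. Write $g_\Theta(X)=g(\Theta^\top X)$ and $f_\Theta(X)=f(\Theta^\top X)$.

By Lemma A.4, $\mathcal Af_\Theta=f_\Theta$. A uniform $\Theta$ has rank $n$ with probability at least $\frac12$. In that case Lemma A.2 gives

$$\|\mathcal Ag_\Theta\|_1\ge\|f_\Theta\|_1-G\|g_\Theta-f_\Theta\|_p\ge\tfrac14-\tfrac18=\tfrac18 .$$

Let $W$ be the rank of $\mathcal A$. By Auerbach's lemma, its range has a basis of unit vectors $b_1,\dots,b_W$ whose coordinate functionals have norm one. Thus $\mathcal Az=\sum_i\langle\varphi_i,z\rangle b_i$, with $\|\varphi_i\|_2\le\|\varphi_i\|_{p/(p-1)}\le G$.

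By Lemma A.1, $|\langle\varphi_i,g_\Theta\rangle|\le Z_n\,\mathbb E_M|\widehat\varphi_i(\Theta M^\top)|$, where $\widehat\varphi_i$ is the Fourier transform on $\mathbb F_2^{m\times n}$. The frequency $\Theta M^\top$ is uniform. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\tfrac1{16}\le\mathbb E_\Theta\|\mathcal Ag_\Theta\|_1\le W\,Z_n\,2^{-mn/2}\,G\le WG\,2^{-n^2}.$$

Hence $W\ge2^{n^2}/(16G)$, with $n=(\log_2d)/(5D)$. $\square$

## D Proof of Proposition 5.1

### D.1 Unlimited computation

We run Exp4 with implicit exploration [3, 24] over a Gaussian prior, and use a Gaussian comparator as in [20].

**The learner.** Let $\rho_0$ be the law of a measurable centered Gaussian process $F$ with covariance $\kappa/\lambda$. Let $i_t(F)$ be the first maximizer of $F(x_{i,t})$ over $i$. In round $t$, draw $F$ from the law proportional to

$$\exp\Big(-\eta\sum_{\tau<t}\widehat\ell_{i_\tau(F),\tau}\Big)\,\rho_0(dF),$$

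and play $i_t(F)$. Here $\widehat\ell_{i,t}=(1-r_t)\mathbb 1\{i_t=i\}/(\pi_{i,t}+\eta)$, and $\pi_{i,t}$ is the probability of playing arm $i$.

**Comparison with any distribution.** Put $\ell_{i,t}=1-h(x_{i,t})-c_{i,t}$. Let $L(F)=\sum_t\ell_{i_t(F),t}$ and $\widehat L(F)=\sum_t\widehat\ell_{i_t(F),t}$. For every $\rho$, the exponential-weights inequality for nonnegative losses gives

$$\sum_{t,i}\pi_{i,t}\widehat\ell_{i,t}\le\mathbb E_\rho\widehat L+\frac{\mathrm{KL}(\rho\|\rho_0)}\eta+\frac\eta2\sum_{t,i}\pi_{i,t}\widehat\ell_{i,t}^{\,2}.$$

In expectation, the left side is at least $\mathbb E\sum_t(1-r_t)-\eta KT$, and the last term is at most $\eta KT/2$.

The inequality $z/(1+z)\le\log(1+z)$ gives $e^{\eta\widehat\ell_{i,t}}\le1+\eta(1-r_t)\mathbb 1\{i_t=i\}/\pi_{i,t}$. The conditional mean of the right side is at most $e^{\eta\ell_{i,t}}$. So $\mathbb E\,e^{\eta(\widehat L(F)-L(F))}\le1$ for each $F$.

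The Donsker–Varadhan inequality and Jensen's inequality now give $\mathbb E\,\mathbb E_\rho[\widehat L-L]\le\mathbb E\,\mathrm{KL}(\rho\|\rho_0)/\eta$, even when $\rho$ depends on the data. Hence

$$\mathbb E\sum_t(1-r_t)\le\mathbb E\Big[\mathbb E_\rho L+\frac{2\,\mathrm{KL}(\rho\|\rho_0)}\eta\Big]+\frac32\eta KT. \tag{D.1}$$

**Choice of the comparator.** Under $\rho_0$, the values of $F$ on the offered arms have law $\mathcal N(0,\mathbf H/\lambda)$. Let $\rho$ change this marginal to $\mathcal N(\mathbf h,\mathbf H(\mathbf H+\lambda\mathbf I)^{-1})$, where $\mathbf h$ lists the values of $h$. The vector $\mathbf h$ lies in the range of $\mathbf H$, and $\mathbf h^\top\mathbf H^+\mathbf h\le S^2$. Therefore $2\,\mathrm{KL}(\rho\|\rho_0)\le\Gamma+\lambda S^2$.

Let $\xi_t\in\mathbb R^K$ list the values of $F-h$ in round $t$. The arm $i_t(F)$ has regret at most $\sqrt2\,\|\xi_t\|_2$. Moreover, $\mathbb E_\rho\sum_t\|\xi_t\|_2^2=\operatorname{tr}\big(\mathbf H(\mathbf H+\lambda\mathbf I)^{-1}\big)\le\Gamma$. Removing the corruption from both sides of (D.1) costs at most $2C_1$, so

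$$\mathbb E\,R(T)\le\frac B\eta+\frac32\eta KT+\sqrt{2TB}+2\,\mathbb E\,C_1 .$$

Taking $\eta=\sqrt{B/(KT)}$ proves the first bound. For the second, use $\Gamma\le KT/\lambda$ with $\lambda=\sqrt{KT}/S$ and $B=2S\sqrt{KT}$. $\square$

### D.2 Polynomial time

We combine gradient descent with inverse-gap weighting [1, 17].

**Estimation error.** Let $F_1=0$, and let $\widehat y_{i,t}$ be $F_t(x_{i,t})$ clipped to $[0,1]$. Write $\widehat y_t=\widehat y_{i_t,t}$. With $\eta=S/\sqrt T$, update

$$F_{t+1}=F_t-\eta\,(\widehat y_t-r_t)\,\kappa(x_t,\cdot).$$

Telescoping $\|F_t-h\|^2$ gives

$$2\,\mathbb E\sum_t\big(\widehat y_t-h(x_t)-c_t\big)\big(F_t(x_t)-h(x_t)\big)\le2S\sqrt T .$$

Since $h(x_t)+c_t\in[0,1]$, replacing $F_t(x_t)$ by $\widehat y_t$ does not increase any summand. Using $2(z-c)z\ge z^2-c^2$, we obtain

$$\mathbb E\sum_t\big(\widehat y_t-h(x_t)\big)^2\le E:=2S\sqrt T+\bar C^2/T .$$

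**Arm selection.** Omit the index $t$, and let $\zeta=2\sqrt{KT/E}$. Play arm $i$ with probability $\pi_i=1/\big(\omega+\zeta(\max_l\widehat y_l-\widehat y_i)\big)$, where $\omega\in[1,K]$ makes these numbers sum to one. Let $z_i=\widehat y_i-h(x_i)$, and let $*$ be an optimal arm. The expected regret of the round equals

$$\frac K\zeta-\frac1{\zeta\pi_*}+\sum_i\big(\pi_i-\mathbb 1\{i=*\}\big)z_i .$$

We have $\sum_i(\pi_i-\mathbb 1\{i=*\})^2/\pi_i=1/\pi_*-1$. By the AM–GM inequality, the regret of the round is therefore at most $K/\zeta+\frac\zeta4\sum_i\pi_iz_i^2$. Summing over the rounds,

$$\mathbb E\,R(T)\le\frac{KT}\zeta+\frac{\zeta E}4=\sqrt{KTE}\le\sqrt{2KS}\,T^{3/4}+\sqrt K\,\bar C.\qquad\square$$
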